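# Learning Social Networks with an Optimal Number of Queries per Edge

Claude

*Autonomous unpublished manuscript*

**Abstract**

Angluin, Aspnes and Reyzin gave an $O(n^2)$ bound on the number of exact value injection queries needed to learn an independent cascade network on $n$ agents, and asked for a bound in terms of the number of edges. We give a deterministic polynomial-time algorithm that learns any network with $m$ discoverable edges using $m\log_2\min(n,n^2/m)+O(m)$ queries, without knowing $m$. This is optimal up to the $O(m)$ term when the injected values are 0 and 1. For $n\le m=o(n^2)$, the leading term remains optimal when fractional values may be injected. We also extend the algorithm to decreasing cascade networks, for which in-degree $k$ gives query complexity $\Theta(n2^k+nk\log n)$. Finally, we show that $O(n+m\log n)$ queries suffice for independent cascade networks even if each query activates only one agent.

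*Key words:* value injection queries, social networks, query complexity, group testing

## 1. Introduction

A social network describes how a behavior passes from person to person. In the **independent cascade model** [11], an agent who becomes active has one chance to activate each neighbor, and these attempts succeed independently. In the more general **decreasing cascade model** [12], an attempt may be less likely to succeed after others have failed. Usually each agent influences only a small part of the population, so one hopes to find the links without examining every pair of agents.

We study this problem for a learner who may activate some agents and suppress others, but who sees only one output agent. Such **value injection queries** were introduced for deterministic circuits by Angluin et al. [3] and extended to probabilistic circuits in [2]. The work closest to ours is that of Angluin, Aspnes and Reyzin [4]. With queries that return the exact activation probability of the output, they obtain bounds of $\Theta(n^2)$ for independent cascade networks and $\Theta(n\log n)$ for trees. Their open problems include the dependence on the number of edges, the decreasing cascade model, and queries that fix few agents. We know of no later improvement on their bounds.

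Bounds per edge are known for other queries. If one can ask whether a vertex set contains an edge, then $O(\log n)$ queries per edge suffice [5], and Johann [10] comes within $O(m)$ of the information bound. Path queries have been studied for trees and related graphs [1, 9]. Sparse networks can also be recovered from cascades observed at all agents [13, 14]. In our setting every test must pass through the unknown network. Even for a known network, computing the answer to a query is a #P-hard reliability problem [15], so the learner cannot simply compare answers with predictions. We instead arrange for an interior agent to act as the output, up to an affine map that two queries determine.

Section 2 defines the model. In Section 3 we learn independent cascade networks with $m\log\min(n,n^2/m)+O(m)$ queries and prove matching lower bounds. We also show that any prior distribution on graphs can be exploited to within $O(m)$ of its information bound. The counting there uses the alphabetic codes of Gilbert and Moore [7] in the way Fredman [6] did for sorting, and the repeated search for a first positive item comes from group testing [8]. Section 4 treats decreasing cascade networks. Section 5 gives an algorithm that, like the general algorithm of [4], activates one agent per query.

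## 2. Model

Logarithms are to base 2. We write $T+x$ for $T\cup\{x\}$ and $T-x$ for $T\setminus\{x\}$.

### 2.1. Social Networks

We use the threshold formulation of Kempe, Kleinberg and Tardos [11, 12]. A **network** $S$ has a set $V$ of $n\ge2$ agents and an **output agent** $t$. Each agent $y$ has a monotone function $f_y:2^V\to[0,1]$ with $f_y(\emptyset)=0$, which does not depend on whether $y$ belongs to its argument. An **independent cascade network** has
$$f_y(T)=1-\prod_{x\in T-y}(1-p_{xy})$$
for weights $p_{xy}\in[0,1]$.

We call a network **persistent** if $f_y(T+x)=f_y(T)$ implies $f_y(T'+x)=f_y(T')$ for all $T'\supseteq T$. Networks with submodular functions are persistent. They include the **decreasing cascade networks**, in which
$$f_y(T+x)-f_y(T)=(1-f_y(T))\,p_y(x,T)\qquad(x\notin T)$$
with $p_y(x,T)$ nonincreasing in $T$, and hence the independent cascade networks. All target networks in this paper are persistent. They may have cycles.

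### 2.2. Experiments and Queries

An **experiment** leaves some agents **free** and fixes each of the others to a value in $[0,1]$. Independently, an agent fixed to $c$ is **fired** with probability $c$ and **suppressed** otherwise. Fired agents are active, and suppressed agents never are. Each free agent $y$ draws an independent uniform threshold $\theta_y\in(0,1]$, and becomes active once the active set $T$ satisfies $f_y(T)\ge\theta_y$. The final active set does not depend on the order of the activations.

For independent cascade networks there is an equivalent description. Each pair $(x,y)$ is independently **open** with probability $p_{xy}$, and activity spreads along open edges into free agents.

An experiment is **Boolean** if it uses only the values 0 and 1. The experiment $\langle A;F\rangle$ fires $A$, frees $F$ and suppresses the rest. The experiment $e[X]$ is $e$ with the agents of $X$ made free. Let $P_w(e)$ be the probability that $w$ ends up active, and let $S(e)=P_t(e)$.

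An **exact value injection query**, or simply a query, returns $S(e)$. The learner is given $V$ and $t$. It must find a network $S'$ that is **behaviorally equivalent** to $S$, meaning that $S'(e)=S(e)$ for all $e$. Arithmetic operations and comparisons on answers take unit time.

### 2.3. Graphs of Social Networks

The graph $G$ of $S$ has an edge $(x,y)$ when $f_y(\{x\})>0$. A pair $(x,y)$ is **$T$-live** if $f_y(T+x)>f_y(T)$. A path is $T$-live if it avoids $T$ and all its edges are $T$-live. Persistence gives three facts.

- **(P1)** A $T$-live pair is $T'$-live for all $T'\subseteq T$. In particular, it is an edge.
- **(P2)** If no agent of $A$ has a $T$-live edge into $y$, then $f_y(T'\cup A)=f_y(T')$ for all $T'\supseteq T$.
- **(P3)** Suppose a $T$-live path avoids $A$, and no agent of $A$ has a $T$-live edge into an agent of the path other than the first. Then the path is $(T\cup A)$-live.

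The first restates the definition, and the second follows by adding the agents of $A$ one at a time. For the third, each edge $(x,y)$ of the path satisfies $f_y((T\cup A)+x)\ge f_y(T+x)>f_y(T)=f_y(T\cup A)$.

For $t\notin T$, let $L(T)$ be the set of agents with a $T$-live path to $t$, including $t$ itself. The **entry** $(v,T)$ is **visible** if $v\in L(T)$. An edge $(u,v)$ is **discoverable** if $u\ne t$ and $v\in L(\{u\})$. Let $G^*$ be the graph of discoverable edges, $m$ its number of edges, and $N(v)$ the set of in-neighbors of $v$ in $G^*$.

Every discoverable edge has both ends in $L(\emptyset)$. By (P3), the first edge of a shortest path to $t$ is discoverable. Hence
$$|L(\emptyset)|\le\min(n,m+1).\tag{1}$$

In an independent cascade network, an edge $(u,v)$ is discoverable exactly when some path from $v$ to $t$ avoids $u$ and has $p_{uy}<1$ for every $y$ after $v$. Theorem 1 and Lemma 2 show that these are precisely the edges whose weights affect the behavior, which is the meaning of the term in [4].

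### 2.4. An Example

Take a path $u\to a\to t$ with weights 1 and a path $u\to v\to b\to t$ with weights $1/2$. The edge $(u,v)$ is discoverable, and $S\langle\{u\};\{v,b,t\}\rangle=1/8$. Adding an edge $(u,b)$ of weight 1 would make it undiscoverable.

Section 3.2 of [4] excludes all agents reachable from $u$ by chains of weight 1 edges. In this example that would exclude $t$, and $(u,v)$ would be missed. Our proofs do not rely on that analysis.

## 3. Independent Cascade Networks

Put $\Lambda=\log\min(n,n^2/m)$, with $\Lambda=\log n$ if $m=0$. Our main result is the following.

**Theorem 1.** *(a) A deterministic polynomial-time algorithm, which is not given $m$, learns every independent cascade network with at most*
$$m\Lambda+30m+12$$
*Boolean queries. It returns $G^\ast$ and the weights of its edges.*

*(b) For every probability distribution $\mu$ on directed graphs on $V$, a deterministic algorithm does the same, with no bound on its running time, using at most $\log(1/\mu(H))+26m+11$ Boolean queries whenever $G^\ast\subseteq H\subseteq G$ and $\mu(H)>0$.*

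The bound in (a) is always $O(n^2)$, and it is $o(n^2)$ whenever $m=o(n^2)$. By (b), if $G$ belongs to a known class $\mathcal G$, then $\log|\mathcal G|+O(m+1)$ queries suffice.

Lemmas 2–5 hold for all persistent networks, and we will use them again in Section 4.

### 3.1. What Must Be Learned

**Lemma 2.** *Let $S'$ be any network, not necessarily persistent, with $f'_v(T)=f_v(T)$ for every entry $(v,T)$ visible in $S$. Then $S'$ is behaviorally equivalent to $S$.*

*Proof.* Every experiment is a mixture of Boolean ones, so consider a Boolean experiment with $t$ free. Give the two networks the same thresholds. Let $T$ start as the fired set. While $t\notin T$ and some free $v\in L(T)$ has $\theta_v\le f_v(T)$, add $v$ to $T$. Each step is a valid activation in both networks. If $t$ is added, both outputs are 1.

Otherwise, take the final $T$ and let $B=V\setminus L(T)$. No agent of $B$ has a $T$-live edge into $L(T)$. By (P3), $L(T)\subseteq L(B)$. With (P2), this gives
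$$f'_v(B)=f_v(B)=f_v(T)<\theta_v$$
for every free $v\in L(T)$. No agent of $L(T)$ is fired, so in neither network can an agent of $L(T)$ be the first of that set to become active. Both outputs are 0. $\square$

If $(v,T)$ is visible, then by (P1) every edge from $T$ to $v$ is discoverable. By (P1) and (P2),
$$(v,T\cap N(v))\text{ is visible, and } f_v(T)=f_v(T\cap N(v)).\tag{2}$$
Thus deleting the undiscoverable edges of an independent cascade network preserves its behavior.

### 3.2. Moving the Output

The next lemma lets us observe an agent $z$ through a set $X$ whose internal structure is unknown. It generalizes the use of excitation paths in [4].

**Lemma 3.** *Let $e$ be a Boolean experiment that fires $T$ and suppresses $X$. Let $w\in X$ and $z\notin X\cup T$. Suppose that $f_y(T)=0$ for all $y\in X-w$, and that $e$ suppresses every agent other than $z$ that has a $T$-live edge into $X$. Then*
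$$P_w(e[X])=f_w(T)+\gamma P_z(e),\qquad\text{where }\gamma=P_w\langle T+z;X\rangle-f_w(T).$$
*If there is a $T$-live path from $z$ to $w$ inside $X+z$, then $\gamma>0$.*

*Proof.* With probability $f_w(T)$ we have $\theta_w\le f_w(T)$, and then $w$ becomes active. Suppose this does not happen. By (P2), active agents outside $T\cup X\cup\{z\}$ have no effect on the functions of $X$. So no agent of $X$ becomes active while $z$ is inactive, and $z$ becomes active in $e[X]$ if and only if it does in $e$. The latter event depends only on thresholds outside $X$.

When it occurs, the final active subset of $X$ is the same as in $\langle T+z;X\rangle$. The event that $\theta_w>f_w(T)$ and $w$ becomes active in $\langle T+z;X\rangle$ has probability $\gamma$ and depends only on thresholds in $X$. The formula follows by independence.

This last event occurs if $f_y(T)<\theta_y\le f_y(T+x)$ for every edge $(x,y)$ of a path from $z$ to $w$ inside $X+z$. For a $T$-live path, that has positive probability. $\square$

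### 3.3. The Algorithm

The learner keeps a set $E$ of **known** edges and a set of known non-edges, both initially empty. A **search** takes an ordered list of pairs, omits the known non-edges, and either finds the first edge in the list or reports that there is none. The edge found is added to $E$, and the pairs passed over become known non-edges. Section 3.4 implements searches.

The learner runs Sweep$(\emptyset)$, which finds $L(\emptyset)$, and then Sweep$(\{u\})$ for each $u\in L(\emptyset)-t$. A sweep works backwards from the output and divides $L(T)$ into **regions**. Each region has a **gate**, which acts as the output while the region is explored. In a completed region, only the gate can receive an edge from $u$.

**Algorithm 1: Sweep$(T)$, for $T=\emptyset$ or $T=\{u\}$**

Set $U=V\setminus(T+t)$. Make $t$ a waiting gate, with $B_t=\emptyset$. While there is a waiting gate $w$, process it as follows.

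1. Query $S\langle T;B_w\rangle$ and $S\langle T+w;B_w\rangle$. Measure $f_w(T)$. If $T=\{u\}$ and this value is positive, record it as the weight of $(u,w)$.
2. Find the set $I$ of agents of $U$ with a $T$-live edge into $w$, and put these edges in $E$. Call a known edge **usable** if its head is not $w$ or its tail is in $I$.
3. Repeat the following until the search finds no edge.
   - Let $K=\{x\in U:(u,x)\in E\}$, or $K=\emptyset$ if $T=\emptyset$.
   - Let $X$ be the set of agents with a path of usable edges to $w$ inside $(U\setminus K)+w$. List it as $y_0=w,y_1,\dots,y_r$, so that each $y_i$ with $i\ge1$ has a usable edge to an earlier agent.
   - Let $\Gamma$ be the set of agents of $K$ with a usable edge into $X$, and let $R=U\setminus(X\cup\Gamma)$.
   - Search the pairs $(x,y_i)$ with $x\in T\cup R$ and $1\le i\le r$. The pairs with head $y_i$ form **column** $i$. Order them by column, with $u$ first in each column if $T=\{u\}$.
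4. Declare $X$ a closed region and set $U=R$. Make each $z\in\Gamma$ a waiting gate, with $B_z=B_w\cup X$.

In an independent cascade network, step 2 is carried out as follows. If $f_w(T)=1$, then $I=\emptyset$. Otherwise every edge from $U$ to $w$ is $T$-live, and we repeatedly search the single column of pairs $(x,w)\notin E$ with $x\in U$, until no edge is found.

No pair listed in step 3 is in $E$, by the definitions of $K$, $X$ and $\Gamma$. Each successful search therefore adds a new edge, and the algorithm terminates.

**Lemma 4.** *The following hold initially and after each gate is processed.*

*(i) The closed regions lie in $L(T)$, and no agent of $U$ has a $T$-live edge into one of them.*

*(ii) For each waiting gate $w$, the set $B_w$ is a union of closed regions, and $w$ has a $T$-live path to $t$ inside $B_w+w$.*

*(iii) For each waiting gate $w$ there are constants $\alpha$ and $\beta$, with $\beta>0$, such that*
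$$S(e[B_w])=\alpha+\beta P_w(e)$$
*for every Boolean $e$ that fires $T$ and suppresses all agents outside $T\cup U\cup\{w\}$.*

*Moreover, every edge added to $E$ is discoverable. When the sweep ends, the union of the closed regions is $L(T)$.*

*Proof.* Initially the assertions hold with $\alpha=0$ and $\beta=1$. Shrinking $U$ preserves them for earlier regions and gates. Consider the closing of $X$.

The last search shows that $T\cup R$ has no edge into $X-w$. Since $I\subseteq X\cup\Gamma$, no agent of $R$ has a $T$-live edge into $w$ either. For $y\in X-w$ we have $f_y(T)=0$, so by monotonicity every edge into $y$ is $T$-live. Hence every agent of $X\cup\Gamma$ has a $T$-live path through $X$ to $w$, which continues through $B_w$ to $t$. This proves (i) and (ii).

Let $z\in\Gamma$, and let $e$ fire $T$ and suppress all agents outside $T\cup R\cup\{z\}$. Applying (iii) for $w$ to $e[X]$, and then Lemma 3, gives
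$$S(e[B_z])=\alpha+\beta P_w(e[X])=\alpha+\beta f_w(T)+\beta\gamma P_z(e).$$
Here $\gamma>0$ does not depend on $e$. This proves (iii).

Next consider the edges added to $E$. While $w$ is processed, (i), (ii) and (P3) give
$$w\in L(T+x)\subseteq L(\{x\})\quad\text{for all }x\in U.\tag{3}$$
So the edges found in step 2 are discoverable.

Suppose step 3 finds $(x,y_i)$. As this is the first edge in the list, $T\cup R$ has no edge into $y_1,\dots,y_{i-1}$. Follow usable edges from $y_i$ through decreasing indices to $w$, and continue along the path in (ii). The resulting path is $T$-live, which suffices if $x=u$. If $x\in R$, then $x$ has no $T$-live edge into an agent of the path after $y_i$. By (P3) and (P1), the path is $\{x\}$-live.

When the sweep ends, every agent outside $T\cup U$ is in a closed region. By (i), no agent of $U$ has a $T$-live path to $t$. $\square$

The two queries in step 1 return $\alpha$ and $\alpha+\beta$. After that, one query gives $P_w(e)$ for any $e$ as in (iii). In particular, one query measures $f_w(T)=P_w\langle T;\{w\}\rangle$.

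If $(u,v)$ is discoverable, then $v$ lies in a closed region of Sweep$(\{u\})$. Since $f_v(\{u\})>0$, it is the gate of that region, and the weight is recorded. Conversely, every recorded edge is discoverable by (ii). The learner therefore obtains $G^*$ and its weights.

By (1) there are at most $m+1$ sweeps. Every gate other than $t$ corresponds to its own discoverable edge $(u,w)$. Hence at most $2m+1$ gates are processed in all.

### 3.4. Counting the Queries

The **outcomes** of a search are the listed pairs, followed by the outcome "none".

**Lemma 5.** *Let any probability distribution be assigned to the outcomes of a search. If the true outcome has probability $\lambda>0$, the search can be performed with at most $\log(1/\lambda)+4$ queries.*

*Proof.* In step 3, we claim that for $A\subseteq R$,
$$P_w\langle T\cup A;\{y_0,\dots,y_i\}\rangle>f_w(T)\iff T\cup A\text{ has an edge into }\{y_1,\dots,y_i\}.\tag{4}$$
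If there is no such edge, none of $y_1,\dots,y_i$ becomes active before $w$. The probability is then $f_w(T\cup A)$, which equals $f_w(T)$ because $A\cap I=\emptyset$.

If there is such an edge, then with positive probability activity crosses it and follows usable edges, through decreasing indices, to some $y\in I$. Independently, $f_w(T)<\theta_w\le f_w(T+y)$ with positive probability. This proves (4). In step 2 we use instead that $P_w\langle T\cup A;\{w\}\rangle>f_w(T)$ exactly when $A$ meets $I$.

Regard "none" as an extra last column. One query decides whether the outcome lies in the first $i$ columns. Once its column is known, the earlier columns contain no edges, so one query decides whether it lies in a given prefix of that column. Here we use that $u$, which is always fired, comes first.

We now recall the method of Gilbert and Moore [7] for finding an item in an ordered list by prefix questions. Discard the items of probability zero, and represent the others by consecutive subintervals of $[0,1)$ whose lengths are their probabilities. A prefix question compares the midpoint of the true item's interval with any chosen number. Bisect until only one midpoint remains. For an item of probability $q$, all other midpoints are more than $q/2$ away, so at most $\log(1/q)+2$ questions are needed.

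Apply this method to the columns, and then to the conditional distribution within the column found. The two probabilities multiply to $\lambda$. $\square$

*Proof of Theorem 1.* Each gate accounts for three queries in step 1 and at most two unsuccessful searches. There are at most $m$ successful searches. Let $\lambda_s$ be the probability assigned to the true outcome of search $s$. The number of queries is at most
$$\sum_s\log\frac1{\lambda_s}+11(2m+1)+4m=\sum_s\log\frac1{\lambda_s}+26m+11.\tag{5}$$

For (b), note that each graph determines an outcome of a search, namely the first listed pair that it contains. Use the distribution on outcomes induced by $\mu$, conditioned on all previous outcomes. Since the edges found are discoverable, every $H$ with $G^*\subseteq H\subseteq G$ gives the true outcome of every search. By the chain rule, $\prod_s\lambda_s\ge\mu(H)$, which proves (b).

For (a), suppose that $i-1$ searches have succeeded so far, and put
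$$\rho_i=\frac{\max(n,i)}{2n^2}\le\frac12.$$
Give the $j$th listed pair probability $\rho_i(1-\rho_i)^{j-1}$, and give the remainder to "none". In the sum in (5), each pair passed over contributes $-\log(1-\rho_i)\le2\rho_i\le2\rho_{m+1}$. A pair is passed over at most once, and its head lies in $L(\emptyset)$. By (1), these contributions total at most
$$n\min(n,m+1)\cdot\frac{\max(n,m+1)}{n^2}=m+1.$$
Since $m!\ge(m/3)^m$, the edges found contribute at most
$$\sum_{i=1}^m\log\frac1{\rho_i}=m+\sum_{i=1}^m\log\min\Big(n,\frac{n^2}{i}\Big)\le m\Lambda+3m.$$
The total is at most $m\Lambda+30m+12$. The other computations are graph traversals and bisections, which take polynomial time. $\square$

### 3.5. Matching Lower Bounds

The $\Omega(n^2)$ bound of [4] treats each answer on a network with weights 1 as a single bit. This is valid for Boolean queries, but fractional values can reveal more. If agents are fixed to values $1-1/q$ for distinct primes $q$, one answer can identify all of them that have an edge to a given agent. Part (b) below therefore needs a different construction.

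**Theorem 6.** *Suppose an algorithm uses at most $q$ queries and, with probability at least $1/2$, learns any given independent cascade network with $n$ agents and at most $m$ edges, where $1\le m\le n^2$.*

*(a) If its queries are Boolean, then $q\ge m\Lambda-O(m)$.*

*(b) If $m\ge n$ and $n$ is sufficiently large, then for arbitrary queries $q=\Omega(m)$ and $q\ge m\Lambda-O(m\log(2+\Lambda))$.*

Thus, for arbitrary queries, the complexity is $\Theta(m\log(2n^2/m))$ for $n\le m\le n^2$, and it is $(1+o(1))\,m\log(n^2/m)$ if also $m=o(n^2)$.

*Proof.* All weights will be 1, and unused agents are isolated. If each query has at most two possible answers on a family of $M$ inequivalent networks, then $q\ge\log M-1$. Indeed, for each setting of its random bits, the algorithm is correct on at most $2^q$ of them.

(a) We may assume that $n$ is large. By Theorem 1, networks with different graphs $G^*$ are inequivalent. For $m<n$, take all paths of $m$ edges ending at $t$. There are $(n-1)\cdots(n-m)\ge((n-1)/3)^m$ of them.

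For $m\ge n$, let $a=\lfloor(n-1)/3\rfloor$. If $m>a^2$, then $\Lambda=O(1)$ and there is nothing to prove. Otherwise fix three disjoint sets of $a$ agents, called the spine, the leaves and the sources. Arrange the spine in any order as a path to $t$. Direct any perfect matching from the leaves to the spine, and add any $m-2a$ edges from sources to leaves. Every edge is discoverable, and
$$\log M=2\log a!+\log\binom{a^2}{m-2a}\ge2a\log\frac a3+(m-2a)\log\frac{a^2}{m}\ge m\Lambda-O(m).$$

(b) Let $\ell=\lceil\log n\rceil$ and $r=\min(\lfloor n/3\rfloor,\lfloor m/\ell^2\rfloor)$. Build a ladder of $\ell$ rungs, each consisting of two agents. Include all edges from a hub agent to the first rung, from each rung to the next, and from the last rung to $t$. Add $r$ leaves, each with an edge to the hub. Add $r$ sources with distinct $\ell$-bit labels. Each source has an edge to one agent of each rung, as selected by its label.

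This uses $m_0=4\ell+r+r\ell=O(m/\ell)$ edges. Finally, add any $j=\min(m-m_0,\lfloor r^2/2\rfloor)$ **hidden** edges from sources to leaves.

These networks are inequivalent. To test a hidden edge, fire its source and free only its leaf, the hub, $t$, and the ladder agents not selected by the source.

Now consider any experiment with $t$ free. Let $W$ be the set of free agents, other than sources, that have a path of free agents to $t$. It does not depend on the hidden edges. The answer is determined by the set $J$ of fixed agents with an edge into $W$. If $W$ contains no leaf, then $J$ does not depend on the hidden edges. Otherwise $W$ meets every rung, so all sources except at most one have an edge to a ladder agent in $W$. In both cases $J$ has at most two possible values. Therefore
$$q+1\ge\log\binom{r^2}{j}\ge j\log\frac{r^2}{j}\ge j.$$

If $j<m-m_0$, then $r^2\le2m$. For large $n$ this forces $r=\lfloor n/3\rfloor$, so $j=\Omega(n^2)$ and $\Lambda=O(1)$, as required. Otherwise $j=m-O(m/\ell)$, so $q=\Omega(m)$ and
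$$q\ge m\Lambda-2m\log(n/r)-O(m).$$
If $m\ge n\ell^2$, then $n/r=O(1)$. If $m<n\ell^2$, then $n/r=O(\ell^2)$ and $\Lambda\ge\log n-2\log\ell$. In both cases $\log(n/r)=O(\log(2+\Lambda))$. $\square$

## 4. Decreasing Cascade Networks

A decreasing cascade network is not determined by one number per edge. Let $D$ be the number of visible entries $(v,T)$ with $\emptyset\ne T\subseteq N(v)$. Then $m\le D\le\sum_v(2^{|N(v)|}-1)$.

**Theorem 7.** *Every persistent network, and hence every decreasing cascade network, can be learned deterministically with $m\log n+O(D+1)$ Boolean queries, in time polynomial in $n$ and $D$.*

The hypothesis is a network in the sense of Section 2.1. It need not itself be persistent.

*Proof.* We first find $G^*$ with the sweeps of Section 3. Only the implementation of step 2 changes. If $f_w(T)=0$, every edge into $w$ is $T$-live and we proceed as before.

Otherwise $T=\{u\}$ with $u\in N(w)$. For each $x\in U$ with $(x,w)\in E$, we measure $f_w(\{u,x\})=P_w\langle\{u,x\};\{w\}\rangle$. By (3), this entry is counted by $D$, and it is measured in at most two sweeps. We then search the other agents of $U$ for $T$-live edges into $w$, resuming after each one found. The pairs passed over in these searches are not recorded as non-edges.

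Use the geometric distribution with $\rho=1/(2n)$ in all searches. In (5), each edge found contributes $\log(2n)$, and each pair passed over contributes at most $1/n$. At most $n(m+1)$ pairs are passed over and recorded, and at most $n$ per gate are passed over without being recorded. Hence $G^*$ is found with $m\log n+O(D+1)$ queries.

Next we show how to find $L(T)$, and $f_v(T)$ for all $v\in L(T)$, for an arbitrary $T\subseteq V-t$. Run a sweep in which every region is a single agent. At gate $w$, determine $f_w(T)$ and $I$, and close $\{w\}$. Remove $I$ from $U$, and make each $z\in I$ a gate with $B_z=B_w+w$. Assertions (i) and (ii) of Lemma 4 are immediate, and (iii) follows as before from Lemma 3 with $X=\{w\}$. So the gates are exactly $L(T)$, and (3) holds.

By (3), $I\subseteq N(w)$. To find $I$ it therefore suffices to know the visible entries $f_w(T)$ and $f_w(T+x)$ for $x\in U\cap N(w)$. By (2), each of these is either zero because its set misses $N(w)$, or equals an identifiable one of the $D$ entries. We store those entries and measure a value only if it is not already stored. A measurement takes at most three queries, including the two for $\alpha$ and $\beta$. All such sweeps together use at most $3D$ queries.

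For each $v$, the family $\{T\subseteq N(v):v\in L(T)\}$ is closed under subsets. We enumerate it by starting from $\emptyset$ and trying all one-element extensions of each member. This takes $O(n(D+n))$ sweeps in all and finds all $D$ entries.

Let $f'_v(T)$ be the largest stored value $f_v(T')$ with $T'\subseteq T$, or zero if there is none. This function is monotone. By (2) it agrees with $f_v$ on the visible entries, and Lemma 2 completes the proof. $\square$

**Corollary 8.** *For $2\le k\le n/4$, deterministically learning decreasing cascade networks of in-degree at most $k$ takes $\Theta(n2^k+nk\log n)$ Boolean queries.*

*Proof.* The upper bound is Theorem 7. For the lower bound, use the spine, leaves and sources of Theorem 6(a), with the spine order and matching fixed. Giving each leaf weight 1 edges from any $k$ sources shows that at least $ak\log(a/k)$ queries are needed.

Now fix these in-neighbors. Let the $d=a(2^k-1)$ nonzero entries of the leaves vary in a small open box around the values $1-\exp(-\sqrt{|T|})$. The square root is strictly increasing and strictly concave, so every point of the box is a decreasing cascade network. Each entry can be read by one query, so distinct points are inequivalent. The answer to any query is a polynomial in the entries.

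An adversary maintains a connected smooth manifold of points consistent with its answers, initially the box. If the next polynomial is constant on the manifold, it returns that constant. Otherwise it chooses a point at which the differential along the manifold is nonzero, and returns the value there. It keeps a small connected piece of the level set, which has one dimension fewer. After fewer than $d$ queries, inequivalent networks remain.

Since $k\log k=O(2^k)$, the larger of the two lower bounds is $\Omega(n2^k+nk\log n)$. $\square$

## 5. One Activation per Query

The searches of Section 3 fire many agents at once. For sparse networks we can avoid this.

**Theorem 9.** *Every independent cascade network can be learned deterministically in polynomial time with $O(n+m\log n)$ Boolean queries, each of which fires one agent.*

For such queries this is optimal when $1\le m\le n^{2-c}$, for any fixed $c>0$. Theorem 6(a) gives $\Omega(m\log n)$. Also, every $u\ne t$ must be fired to distinguish the empty network from the network with the single edge $(u,t)$.

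We again keep a set $E$ of known edges, all discoverable. For $x\notin W$ and $t\in W$, say that $x$ **reaches $t$ through** $W$ if $G$ has a path from $x$ to $t$ inside $W+x$. This holds exactly when $S\langle\{x\};W\rangle>0$.

**Lemma 10.** *There is a procedure Connect$(x,W)$ which, when $x$ reaches $t$ through $W$ but not along known edges, adds discoverable edges to $E$ until it does so along known edges. Each call adds at least one edge. All calls together use $O(m\log n)$ queries, each firing one agent.*

*Proof.* List the agents reachable from $x$ along known edges inside $W+x$ as $y_0=x,y_1,\dots,y_r$, each after the first having a known edge from an earlier one. Let $W'$ be the rest of $W$, so that $t\in W'$. By binary search, find the least $i$ such that $x$ reaches $t$ through $W'\cup\{y_1,\dots,y_i\}$. By minimality, the last listed agent on such a path is $y=y_i$. So $y$ reaches $t$ through $W'$.

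Now repeat the following. Let $R$ be the set of agents with a known path to $t$ inside $W'$. List $W'$ with $R$ first, beginning with $t$, so that every other agent of $R$ has a known edge to an earlier one. By binary search, find the shortest prefix $Q$ through which $y$ reaches $t$. Let $z$ be its last agent.

- If $z\notin R$, then $z$ reaches $t$ through $Q-z$, but not along known edges. Call Connect$(z,Q-z)$, which enlarges $R$.
- If $z\in R$, minimality shows that $y$ has an edge to $z$ and none into $Q-z$. By (P3), $(y,z)$ is discoverable. Add it to $E$ and return.

The procedure terminates because recursive calls use smaller sets. The edge $(y,z)$ is new: at the start $y$ had no known edge into $W'$, and the recursive calls add only edges with tails in $W'$. Hence there are at most $m$ calls in all. A call that directly makes $c$ recursive calls performs $c+2$ binary searches, for a total of at most $3m$. $\square$

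*Proof of Theorem 9.* For each $u\ne t$ we find the discoverable edges leaving $u$, with their weights. Write $s(F)=S\langle\{u\};F\rangle$, and begin by measuring $p_{ut}=s(\{t\})$.

We grow a tree of gates rooted at $t$. Its other members will be out-neighbors of $u$ whose weights are known. Let $C_w$ be the set of proper ancestors of gate $w$, and let $U$ be the set of agents other than $u$ and the gates. An agent of $U$ **feeds** a gate $g$ if it has a path to $g$ inside $U+g$. While some gate $w$ with $p_{uw}<1$ is unfinished, we choose one and repeat Algorithm 2 until it is finished.

**Algorithm 2: One round at gate $w$**

1. Let $B$ be the set of agents of $U$ that feed a member of $C_w$ along known edges. Let $X$ be the set of other agents of $U$ that feed $w$ along known edges. Put $F=B\cup C_w\cup\{w\}$. List $U\setminus B$ with $X$ first, so that each agent of $X$ has a known edge to $w$ or to an earlier agent.
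2. If $s(F\cup U)=s(F)$, declare $w$ finished and stop. Otherwise, find by binary search the shortest prefix $Q$ with $s(F\cup Q)>s(F)$. Let $z$ be its last agent.
3. If $z\notin X$, call Connect$(z,(F\cup U)-z)$.
4. Otherwise, if $w\ne t$ and $z$ reaches $t$ through $(C_w\cup U)-z$, call Connect on $z$ and this set.
5. Otherwise, add $(u,z)$ to $E$, compute its weight from (6) below, and make $z$ a child of $w$.

By minimality of $Q$, the agent $z$ lies on a simple path from $u$ to $t$ through $F\cup Q$. Together with the definitions of $B$ and $X$, this shows that the calls in steps 3 and 4 satisfy the hypothesis of Lemma 10.

We maintain two invariants.

- **(I1)** No out-neighbor of $u$ in $U$ feeds a finished gate.
- **(I2)** Each gate $w$ has a known path to $t$ on which every later agent is in $C_w$, or is an agent of $U$ that is not an out-neighbor of $u$.

When $w$ is processed, every $g\in C_w$ is finished and has $p_{ug}<1$. By (I1), $u$ has no edge into $B$. By (I2), $w$ has a path to $t$ inside $F$. We need two further observations.

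First, *every path from $w$ to $t$ inside $F\cup U$ contains all of $C_w$.* Let $g\in C_w+w$, and let $h$ be a proper ancestor of the parent of $g$. When $h$ was finished, $g$ was an out-neighbor of $u$ in $U$, so it did not feed $h$. The set $U$ has only shrunk since then. Thus, between consecutive gates, the path climbs at most one level of the tree.

Second, *if a prefix $Q'$ contains an out-neighbor $x$ of $u$ with a path to $w$ inside $Q'+w$, then $s(F\cup Q')>s(F)$.* With positive probability, the edge $(u,x)$, this path, and a path from $w$ to $t$ inside $F$ are all open, while all edges from $u$ into $F$ are closed.

If an out-neighbor of $u$ in $U$ feeds $w$, its path avoids $B$ by (I1). The second observation then prevents equality in step 2. So finishing $w$ preserves (I1).

In step 5 we have $Q\subseteq X$. By the second observation and minimality, $u$ has no edge into $Q-z$. Every path from $z$ to $t$ inside $F\cup Q$ contains $w$, and hence all of $C_w$. Consequently, on a simple path from $u$ to $t$ through $F\cup Q$ that contains $z$, the agent after $u$ is not a gate. Nor is it in $B$ or $Q-z$. It must be $z$, so $(u,z)$ is an edge.

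The known path from $z$ through $Q$ to $w$, followed by the path for $w$, establishes (I2) for $z$. It also shows that $(u,z)$ is discoverable.

Put $F'=(F\cup Q)-z$. The event that $u$ has an open path to $t$ through $F'+z$ but not through $F'$ is the intersection of three independent events:

- the edge $(u,z)$ is open;
- $z$ has an open path to $t$ through $F'$;
- all edges from $u$ to $C_w+w$ are closed.

The third is necessary because the path from $z$ contains all these gates. Therefore
$$s(F'+z)-s(F')=p_{uz}\cdot S\langle\{z\};F'\rangle\prod_{g\in C_w+w}(1-p_{ug}).\tag{6}$$
The coefficient of $p_{uz}$ is positive, so three queries determine the weight.

Suppose that at the end some discoverable edge $(u,v)$ has $v\in U$. The first gate $g$ on a $\{u\}$-live path from $v$ to $t$ has $p_{ug}<1$, so it is finished. Since $v$ feeds $g$, this contradicts (I1). Thus all discoverable edges and their weights are found.

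Over all $u$ there are at most $n+m$ gates. The round that finishes a gate uses two queries. Every other round uses $O(\log n)$ queries outside Connect, and either creates a gate or calls Connect. There are at most $2m$ such rounds, so Lemma 10 gives the bound. $\square$

## 6. Open Problems

Theorem 9 limits the number of activations, but its queries may suppress most of the network. It would be useful to know how the query complexity depends on a budget for suppressions. We also do not know whether $O(n+m\log(2n^2/m))$ queries suffice with one activation each.

Our algorithms are highly adaptive. How few rounds of queries can achieve $O(m\log n)$ queries in total?

Finally, our results use exact answers, and the differences we detect can be exponentially small. We leave open the optimal dependence on $m$ when each query returns only a sample of the output.
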